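# Pruning without Distortion in Text Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoding algorithms such as top-$k$ and top-$\pi$ change a language model in two ways: they prune strings, and they distort the relative probabilities of the strings that remain. Removing the distortion by global normalisation is expensive and has been found to give worse text, which suggests that distortion is needed. In this paper, we determine when it is. Up to logarithmic margins, a local decoder has an exactly undistorted replacement, indistinguishable from it by samples, if and only if one number separates the accumulated log-normalisers of its typical outputs from their surprisals. The replacement is a global decoder with a keyed pruning function. For maximum length $T$, we sample it exactly using $O(T)$ ordinary generations, and we prove that this cost is optimal for top-$\pi$. With a margin of order $\sqrt T\log T$, we further construct a single pruning function whose local and global versions both imitate the original decoder. The KL divergence between these versions is bounded independently of $T$, whereas for top-$k$ and top-$\pi$ it can grow linearly.

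## 1 Introduction

Text is rarely sampled from a language model as it stands. Methods such as top-$k$ (Fan et al., 2018) and top-$\pi$ (Holtzman et al., 2020) delete unlikely tokens and rescale the others. The scaling factor depends on the context, so two surviving strings may be boosted by very different amounts. This effect is called **distortion**.

Gareev et al. (2024) asked how much of a decoder's success is due to distortion. They kept the pruning fixed and normalised once, over whole strings. The resulting **global decoder** is the model conditioned on the unpruned strings. They sampled it approximately, found its text shorter and more repetitive, and concluded that distortion may be a useful feature. Kempton and Burrell (2025), in contrast, argue that it is a defect.

A comparison with the pruning held fixed leaves the underlying question open. *Can pruning alone do what local decoding does, and at what cost?* The undistorted decoders are the conditional distributions $p(\cdot\mid S)$, for all sets of strings $S$. The question is whether one of them behaves like local decoding and can be sampled efficiently.

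We answer it for arbitrary language models, with no mixing or architectural assumptions. Two statistics of a string decide the matter. One is its surprisal. The other is its **inflation**, the logarithm of the factor by which local normalisation boosts it. If the inflations of typical outputs lie below some level and their surprisals lie above it, a global decoder imitates the local one under every sample-based evaluation (Thm. 1). If no such level exists, a simple test tells the local decoder apart from all global ones (Thm. 2).

Our global decoder can be sampled exactly. For top-$0.95$ with 512 tokens, a sample costs about 27 ordinary generations, provided that few outputs have a total surprisal below 59 nats. More generally, reducing the distortion to $d$ nats takes $\Theta(T^2/(1+d))$ model queries in the worst case (Thm. 3). Lastly, we build one pruning function under which local and global normalisation both reproduce the original decoder (Thm. 4). For this function, the experiment of Gareev et al. would show no gap.

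## 2 Language Modelling

Let $\overline\Sigma$ be a finite set of tokens that includes $\mathrm{eos}$, and let $T$ be the maximum length. A **string** $w$ is a token sequence that stops at its first $\mathrm{eos}$ or at length $T$. Strings are thus the leaves of a tree of **prefixes**. A language model gives a distribution $p(\cdot\mid v)$ on $\overline\Sigma$ at each incomplete prefix $v$, and
$$p(w)=\prod_t p(w_t\mid w_{<t}).$$

A **query** returns $p(\cdot\mid v)$ for a prefix of our choice. A **pass** generates or scores one string, and so takes at most $T$ queries. Logarithms are natural and arithmetic is exact. Throughout, $m\ge2$ is an integer and $0<\varepsilon\le 1/2$.

## 3 Decoding Algorithms

### 3.1 Local Decoding

A **pruning function** assigns to each incomplete prefix $v$ a nonempty set $\mathcal D(v)$ of tokens of positive probability. Its **local decoder** is
$$q(a\mid v)=\frac{p(a\mid v)\,\mathbb 1\{a\in\mathcal D(v)\}}{p(\mathcal D(v)\mid v)}.$$
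Top-$k$ keeps the $k$ most likely tokens. Top-$\pi$ keeps the most likely tokens until their mass reaches $\pi$. We fix any pruning function that can be evaluated from $v$ and $p(\cdot\mid v)$, and write $q$ for its local decoder.

**Definition 1.** The **inflation** and the **surprisal** of a string are
$$\ell(w)=\log\frac{q(w)}{p(w)},\qquad s(w)=\log\frac1{p(w)}.$$

Pruned strings have $\ell=-\infty$. For the others, $\ell(w)=-\sum_t\log p(\mathcal D(w_{<t})\mid w_{<t})$. This lies in $[0,T\log(1/p_{\min})]$, where $p_{\min}=\pi$ for top-$\pi$ and $p_{\min}=k/|\overline\Sigma|$ for top-$k$.

### 3.2 Global Decoding

The **global decoder** of a pruning function is $p_S=p(\cdot\mid S)$, where $S$ is its set of unpruned strings. Every nonempty set $S$ of positive-probability strings arises in this way: keep a token when it leads to a string in $S$. We can therefore measure the distortion of any decoder.

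**Definition 2.** The **distortion** of a distribution $\nu$ on strings is
$$\operatorname{dist}(\nu)=\min_S \mathrm{KL}(\nu\,\|\,p_S).$$

When it is finite, the minimum is attained at the support of $\nu$. It is zero exactly for global decoders. For $\nu=q$, it is the divergence between local and global decoding studied by Gareev et al. (2024), whose worst case grows linearly in $T$.

Our pruning functions depend on a **key**. The key is drawn once, independently of the model, and is then fixed. Samples come from independent runs that share only the key. A keyed decoder is thus a random distribution $\nu$.

**Definition 3.** A keyed decoder $\nu$ **$(m,\varepsilon)$-imitates** a distribution $r$ if
$$\mathrm{TV}\big(\mathbb E_{\rm key}[\nu^{\otimes m}],\ r^{\otimes m}\big)\le\varepsilon .$$

This covers every evaluation of $m$ samples that does not use the key, including MAUVE, self-BLEU and human judgement. The evaluator may know $p$ and have unlimited computing power.

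The definition also controls a typical fixed key. Let $\Phi\in[0,1]$ be a score of $m$ samples, with mean $\mu$ under $r$. Applying a $(2m,\varepsilon)$-imitation to the product of two copies of $\Phi-\mu$ gives $\mathbb E_{\rm key}(\mathbb E_{\nu^{\otimes m}}\Phi-\mu)^2\le\varepsilon$.

### 3.3 When Can Global Decoding Replace Local Decoding?

**Definition 4.** For a **level** $B$ and a **margin** $\kappa$, let
$$G(B,\kappa)=\{w:\ q(w)>0,\ \ \ell(w)\le B,\ \ s(w)\ge B+\kappa\}.$$
The **exceptional mass** is $\delta(B,\kappa)=1-q(G(B,\kappa))$. We write $\delta^*(\kappa)=\min_B\delta(B,\kappa)$.

The minimum is attained with $0\le B\le T\log(1/p_{\min})$. Local decoding computes both $\ell$ and $s$ as it runs, so $\delta(B,\kappa)$ is easy to estimate.

**Theorem 1.** *Let $B\ge0$ and $\kappa\ge\log\big(54m^3(1+B)/\varepsilon^2\big)$. Write $G=G(B,\kappa)$, and suppose that $\delta=\delta(B,\kappa)\le1/2$. There is a keyed set $S\subseteq G$ with the following properties.*

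1. *The global decoder $p_S$ $(m,\varepsilon)$-imitates $q(\cdot\mid G)$. Hence it $(m,m\delta+\varepsilon)$-imitates $q$.*
2. *Membership in $S$ is decided in one pass.*
3. *For all but an $\varepsilon$ fraction of keys, $p_S$ can be sampled exactly in at most $2(1+B)/(1-\delta)$ expected passes.*

*Keys for which $S$ is empty count as failures in parts 1 and 3.*

*Proof.* See App. B. ∎

For top-$\pi$, we may always take $B=T\log(1/\pi)$. Then the only exceptional strings are those of very low surprisal. For example, take $\pi=0.95$, $T=512$ and $m=200$, as in Gareev et al. (2024), and take $\varepsilon=0.01$. Then $B<26.3$ and $B+\kappa<59$. So, once outputs with less than $B+\kappa$ nats of surprisal are set aside, local top-$0.95$ is indistinguishable from a decoder with no distortion at all.

The next theorem shows that the condition is necessary, whatever the pruning and whatever its cost.

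**Theorem 2.** *Let $m$ be even. If some keyed global decoder $(m,1/2)$-imitates $q$, then $\delta^*(-\log 5m)\le 8/m$.*

*Proof.* See App. C. ∎

The test in the proof asks whether the largest inflation in the sample exceeds the smallest surprisal by more than $\log 5m$. For fixed $p_{\min}$, the two theorems together say that the number of samples needed to separate $q$ from all global decoders is of order $1/\delta^*$, up to a change of $O(\log(mT))$ in the margin. For long texts this gives a sharp threshold.

**Corollary 1.** *Consider models with $T\to\infty$ for which $(\ell/T,s/T)$ converges in distribution under $q$ to $(\ell_\infty,s_\infty)$.*

1. *If $\operatorname{ess\,sup}\ell_\infty<\operatorname{ess\,inf}s_\infty$, then for all $m,\varepsilon$ and all large $T$, some keyed global decoder $(m,\varepsilon)$-imitates $q$.*
2. *If $\operatorname{ess\,sup}\ell_\infty>\operatorname{ess\,inf}s_\infty$, then for some fixed $m$ and all large $T$, no keyed global decoder $(m,1/2)$-imitates $q$.*

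*Proof.* See App. C. ∎

**A Note on Prior Work.** Gareev et al. (2024), Tan et al. (2024) and Kempton and Burrell (2025) compare the two normalisations of a given decoding rule. Zeng (2026) fixes the top-$\pi$ rule and asks when a finite set of answers can be regrouped into a tree on which it agrees with conditioning. We fix the tree and range over all pruning functions. Our notion of imitation is modelled on undetectable watermarking (Christ et al., 2024), where a keyed sampler must also match a given one over many draws. We require in addition that, for each key, the output probabilities be proportional to the model's. To our knowledge, neither the criterion above nor the cost of meeting it was known.

## 4 Sampling Strings with Thinned Arithmetic Codes

The set in Thm. 1 keeps each string $w\in G$ with probability about
$$\rho(w)=e^{\ell(w)-B}\in[e^{-B},1].$$
Since $\rho(w)p(w)=e^{-B}q(w)$, this has the same average effect as local normalisation. The difficulty is computational. If strings are kept independently, rejection sampling from $p$ needs about $e^B$ passes to find one. We therefore correlate the decisions so that surviving strings are easy to locate.

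Order the strings lexicographically, and assign them consecutive intervals $I(w)=[x_w,x_w+q(w))$ in $[0,1)$. This is the arithmetic code of $q$. One pass computes $I(w)$ from $w$, or finds the string whose interval contains a given point.

Split $[0,1)$ into $K=\lceil 8m^2(1+B)/\varepsilon\rceil$ equal **cells**. The key gives cell $i$ an independent uniform offset $\theta_i\in[0,1)$. If $I(w)$ lies inside cell $i$, set $z_w=\operatorname{frac}(Kx_w-\theta_i)$. Define
$$S=\{w\in G:\ I(w)\text{ lies inside one cell, and } z_w+Kq(w)\le\rho(w)\}.\tag{1}$$

A string with small $\rho(w)$ thus survives only if it lies just after its cell's offset. We can search all distances from the offset at once, by drawing a distance $z\in[0,1)$ with density
$$h(z)=\frac{1}{(1+B)\max(z,e^{-B})}.$$
Fig. 1 gives the resulting sampler. Each round takes one pass and returns each $w\in S$ with probability exactly $e^Bp(w)/(1+B)$.

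```python
def sample_global(q, B, K, theta):
    while True:
        i = uniform_integer(0, K - 1)
        y = uniform(0, 1 + B)
        z = exp(-y) if y <= B else exp(-B) * (y - B)    # density h
        w = arithmetic_decode(q, (i + frac(z + theta[i])) / K)
        if w in S and uniform(0, 1) < max(z, exp(-B)) / rho(w):
            return w
```
*Figure 1: Exact sampling from the global decoder defined by Eq. (1).*

Tolerating some distortion makes sampling cheaper. The next theorem gives the optimal trade-off.

**Theorem 3.**

1. *Assume the hypotheses of Thm. 1, with $B>0$, and let $d\ge1$. There is a keyed decoder with the same imitation guarantee which, for all but an $\varepsilon$ fraction of keys, has distortion at most $d$ and uses at most $4\lceil B/d\rceil$ expected passes.*
2. *Fix $\pi\in(1/2,1)$ and let $q$ be local top-$\pi$. For $T=3n$, there is a family of models with $\delta(n\log(1/\pi),\,n\log 2\pi)=0$ for which the following holds. Suppose that, on every model in the family, a keyed algorithm $(2,T^{-2})$-imitates $q$. Suppose also that on every such model, for at least $3/4$ of the keys, it has distortion at most $d$ and halts after at most $Q$ expected queries. Then*
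$$Q=\Omega\big(T^2/(1+d)\big).$$

*Proof.* See App. D. ∎

Thm. 1 and part 1 apply to this family, so the bound is tight for $0\le d\le T$. In particular, the number of queries made by Fig. 1 is optimal up to a constant factor.

**A Note on Prior Work.** Rounding a bounded density to a random set is a standard device (e.g., Impagliazzo, 1995). Sampling through an arithmetic code is the interval algorithm of Han and Hoshi (1997), and Vilnis et al. (2023) apply randomly shifted codes to language models. Our contribution is the nested thinning in Eq. (1), which reduces the cost from $e^B$ to $O(1+B)$, together with the lower bound. Metropolis–Hastings (Gareev et al., 2024; Tan et al., 2024) and adaptive rejection sampling (Parys et al., 2026) address a different task, in which $S$ is prescribed.

## 5 One Pruning Function for Both Normalisations

The set in Eq. (1) is designed for global normalisation, and normalising it locally need not give anything close to $q$. With a larger margin, one pruning function serves both purposes.

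In this section, every kept token has $q(a\mid v)\ge\eta$, for some fixed $\eta\in(0,1/2]$. For top-$\pi$ with $\pi<1$, this always holds with $\eta=(1-\pi)/|\overline\Sigma|$. Indeed, the last kept token and the discarded tokens have total mass above $1-\pi$, and the former is the most likely among them. For top-$k$, the assumption holds whenever the logits are bounded.

**Theorem 4.** *There is a constant $C=C(\eta)$ for which the following holds. Let $\kappa\ge C\sqrt T\log(Tm/\varepsilon)$, and suppose that $\delta=\delta(B,\kappa)\le1/2$. Then there is a keyed pruning function $\mathcal D'\subseteq\mathcal D$, with local decoder $q'$ and global decoder $p'$, such that:*

1. *both $q'$ and $p'$ $(m,4m\delta+\varepsilon)$-imitate $q$;*
2. *the divergences between them satisfy*
$$\mathbb E_{\rm key}\mathrm{KL}(q'\,\|\,p')\le 1+\log\frac1\eta,\qquad \mathbb E_{\rm key}\mathrm{KL}(p'\,\|\,q')\le C\log\frac m\varepsilon;$$
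3. *sampling from $q'$, including the evaluation of $\mathcal D'$, takes at most $(Tm/\varepsilon)^C$ passes, in expectation over the key and the sample.*

*Proof.* See App. E. ∎

The construction makes the inflation nearly equal on all surviving strings. At some prefix, the pruning function **commits** to one completion and prunes the rest. Committing early adds much inflation and committing late adds little, so the timing can bring each string to a common level.

The right time depends on text that has not yet been generated. Moreover, a decision not to commit changes the distribution that the next token should follow, and a pruning function can produce this change only by pruning more. The main estimate shows that these corrections add only $O(\sqrt{T\log(Tm/\varepsilon)})$ nats of inflation, which the margin absorbs.

**A Note on Prior Work.** We write a reweighted distribution as a mixture of conditioned ones, as in slice sampling (Neal, 2003). The square-root estimate is related to the bound on the variation of bounded martingales (Mertens and Zamir, 1977). Delaying most keyed decisions until enough entropy has accumulated is an idea of Christ et al. (2024).

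## 6 Discussion: What Does Distortion Provide?

Our results support three observations. Below, $b=-\log p(S)$.

First, the usual global decoder is fragile in a way that global decoding as a whole is not. If a single string $w_0$ survives pruning, Lemma 2 gives
$$p_S\big(\ell>s(w_0)+t\big)\le e^{-t}.$$
One short or memorised string therefore suppresses all heavily pruned text, however rarely local decoding produces that string. In Thm. 1, such strings matter only through their total mass under $q$.

Second, the amount of distortion does not determine measured quality. Gareev et al. (2024) ask whether lower distortion is what gives top-$\pi$ an advantage over top-$k$. Whenever both have small exceptional mass, each has an undistorted imitation, and any measured gap between them persists at zero distortion. Local normalisation does shape which kinds of text are produced, but pruning can have the same effect.

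Third, distortion provides coverage, and it does so without a key. Writing $H$ for entropy,
$$H(q)-H(p_S)=(b-\mathbb E_q\ell)+(\mathbb E_qs-\mathbb E_{p_S}s).$$
By Lemma 2, an imitation needs $b$ near or above the upper quantiles of $\ell$. At equal mean surprisal, it therefore loses entropy whenever $\ell$ is spread out. Lemma 2 also gives, for every $S$,
$$\mathrm{TV}(q,p_S)\ge q(|\ell-b|>t)-2e^{-t}.\tag{2}$$
So, unless $\ell$ is already concentrated, an evaluator who knows $S$ can tell the two decoders apart. Withholding the key in Defn. 3 is thus unavoidable.

## 7 Conclusion

We characterised when pruning can replace distortion. Distortion is needed when some typical outputs have an inflation that exceeds the surprisal of others. When the two ranges are separated, an exactly global decoder matches the local one in every sample-based evaluation, at the cost of $O(T)$ generations, which is optimal for top-$\pi$. With a slightly larger margin, a single pruning function matches it under both normalisations. In this regime, the observed gap between local and global decoding depends on the chosen pruning function and can be removed by changing it.

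## Limitations

This work is theoretical, and we have not measured the exceptional mass of trained models. It may be large for tasks with short or nearly deterministic answers. Our sampler uses its own pruning function, so it does not sample the global top-$k$ or top-$\pi$ distributions of Gareev et al. (2024). We do not analyse finite precision. The lower bound on cost is a worst-case result for top-$\pi$ with $\pi>1/2$. The polynomial in Thm. 4 is far too large for practical use, and we do not know whether its $\sqrt T$ margin is necessary.

## A Two Useful Lemmas

The first lemma turns agreement on average into imitation.

**Lemma 1.** *Partition the strings into cells, and let $r$ be a distribution. Let $\omega(w)\ge0$ be random weights, independent across cells, with $\mathbb E\,\omega(w)\le r(w)$. Let $A_i$ be the total weight of cell $i$, and let $A=\sum_iA_i$. Suppose that, for some $c>0$,*
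$$\sum_i\mathbb E\big[A_i\mathbb 1\{A_i\le c\}\big]\ge1-\lambda .$$
*Then $\nu=\omega/A$, defined arbitrarily when $A=0$, $(m,\,m\lambda+2m^2c)$-imitates $r$.*

*Proof.* Assume $m\lambda+2m^2c<1$, as otherwise there is nothing to prove. Let $\tilde\omega$ equal $\omega$ on cells with $A_i\le c$, and zero elsewhere. Then $\tilde r=\mathbb E\tilde\omega$ is at most $r$, has total mass at least $1-\lambda$, and gives each cell mass at most $c$.

Take $w_1,\dots,w_m$ in distinct cells. The total weight $A'$ of the other cells is independent of these cells and has mean at most 1. By Jensen's inequality,
$$\mathbb E\prod_k\nu(w_k)\ \ge\ \mathbb E\,\frac{\prod_k\tilde\omega(w_k)}{(A'+mc)^{m}}\ \ge\ \frac{\prod_k\tilde r(w_k)}{(1+mc)^{m}}.$$
The right side is also at most $\prod_k r(w_k)$. Its sum over all such tuples is at least
$$(1-m^2c)(1-m\lambda-m^2c/2)\ge1-m\lambda-2m^2c .$$
The distributions $\mathbb E[\nu^{\otimes m}]$ and $r^{\otimes m}$ therefore share at least this much mass. ∎

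The second lemma lists constraints that every global decoder obeys.

**Lemma 2.** *Let $b=-\log p(S)$ and $t\ge0$. Then $s\ge b$ on $S$, and*
$$p_S(\ell>b+t)\le e^{-t},\qquad q\big(S\cap\{\ell<b-t\}\big)\le e^{-t}.$$
*Consequently, Eq. (2) holds.*

*Proof.* On $S$ we have $p_S(w)=e^{b-s(w)}\le1$. If also $q(w)>0$, then $p_S(w)=e^{b-\ell(w)}q(w)$. Summing this identity over the two events gives the two bounds. It follows that
$$\sum_w\min(q(w),p_S(w))\le q(|\ell-b|\le t)+2e^{-t},$$
which is Eq. (2). ∎

## B Proof of Imitation by Global Decoding (Thm. 1)

One pass gives $p(w)$, $q(w)$ and $x_w$, and hence decides Eq. (1). This proves part 2.

**Exactness.** Fix the key and a string $w\in S$. A round of Fig. 1 decodes $w$ exactly when it selects the cell of $w$ and $z\in[z_w,z_w+Kq(w))$. This interval lies in $[0,\rho(w))$. Since also $\rho(w)\ge e^{-B}$, the acceptance ratio is at most 1. The round therefore returns $w$ with probability
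$$\frac1K\int_{z_w}^{z_w+Kq(w)}h(z)\,\frac{\max(z,e^{-B})}{\rho(w)}\,dz=\frac{q(w)}{(1+B)\rho(w)}=\frac{e^Bp(w)}{1+B}.\tag{3}$$
So the output has law $p_S$ whenever $S$ is nonempty.

**Imitation.** We apply Lemma 1 with
$$r=q(\cdot\mid G),\qquad\omega(w)=\frac{e^Bp(w)\,\mathbb 1\{w\in S\}}{1-\delta},$$
assigning each string to the cell that contains $x_w$. The weights are independent across cells. A round selects a given cell with probability $1/K$, so Eq. (3) gives
$$A_i\le c:=\frac{2(1+B)}K\le\frac{\varepsilon}{4m^2}.$$

Every $w\in G$ has $q(w)\le e^Bp(w)\le e^{-\kappa}$. Since $K\le9m^2(1+B)/\varepsilon$, the assumption on $\kappa$ gives $3Ke^{-\kappa}\le\varepsilon/(2m)$.

If $w\in G$ and $I(w)$ lies inside a cell, then $z_w$ is uniform. Hence
$$\Pr(w\in S)=\rho(w)-Kq(w),\qquad\mathbb E\,\omega(w)=r(w)\big(1-Ke^Bp(w)\big).$$
At most $K$ intervals cross a cell boundary, and each has $r$-mass at most $2e^{-\kappa}$. Thus Lemma 1 applies with $\lambda=3Ke^{-\kappa}$, and $m\lambda+2m^2c\le\varepsilon$. As $\mathrm{TV}(r,q)=\delta$, part 1 follows.

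**Cost.** By Eq. (3), a round succeeds with probability $(1-\delta)A/(1+B)$. We have $\mathbb EA\ge1-\lambda\ge7/8$ and $\operatorname{Var}A\le c\,\mathbb EA\le\varepsilon/16$. Chebyshev's inequality gives $\Pr(A<1/2)\le\varepsilon$, which proves part 3. ∎

## C Proof of Necessity (Thm. 2 and Cor. 1)

**Proof of Thm. 2.** The claim is trivial for $m\le8$. Otherwise, set $t=\log5m$ and $u=4/m$, and consider the event
$$\mathcal E=\Big\{\max_i\ell(w_i)>\min_js(w_j)+t\Big\}.$$
By Lemma 2, it has probability at most $me^{-t}=0.2$ under every $p_S^{\otimes m}$. By imitation, it has probability at most $0.7$ under $q^{\otimes m}$.

Let $B_0$ be the least number with $q(s\le B_0)\ge u$, so that $q(s<B_0)<u$. Suppose that $q(\ell>B_0+t)\ge u$. Then, with probability at least $(1-e^{-2})^2>0.74$, the first half of the sample contains a string with $s\le B_0$ and the second half contains one with $\ell>B_0+t$. This implies $\mathcal E$, a contradiction. Therefore $\delta(B_0+t,-t)<2u=8/m$. ∎

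**Proof of Cor. 1.** In each case, choose $b<b'$ strictly between the two essential bounds.

In the first case, $\delta(bT,(b'-b)T)\to0$. Apply Thm. 1 with $\varepsilon/2$, replacing an empty $S$ by any one string of positive probability.

In the second case, there is $u>0$ such that $q(s<bT)\ge u$ and $q(\ell>b'T)\ge u$ for all large $T$. Fix an even $m>8/u$. For large $T$, every $B$ satisfies $B\le b'T$ or $B-\log5m\ge bT$. Thus $\delta^*(-\log5m)\ge u>8/m$, and Thm. 2 applies. ∎

## D Proof of the Trade-off between Distortion and Cost (Thm. 3)

### D.1 The Upper Bound

Let $N=\lceil B/d\rceil\le1+B$. For $w\in G$, define
$$k(w)=\min\big(N-1,\ \lfloor(B-\ell(w))/d\rfloor\big),\qquad\bar\rho(w)=e^{-dk(w)}.$$
Then $\rho\le\bar\rho\le e^d\rho$ and $\bar\rho\le1$. Define $S$ by Eq. (1), with $\bar\rho$ in place of $\rho$.

In each round, draw a uniform cell, a uniform $k\in\{0,\dots,N-1\}$ and a uniform $z\in[0,e^{-dk})$. Decode $w$ as in Fig. 1, and accept it if $w\in S$ and $k(w)=k$. The round returns $w\in S$ with probability $q(w)/(N\bar\rho(w))$. The ratio of this probability to $p(w)$ varies over $S$ by a factor of at most $e^d$, so the distortion is at most $d$.

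Now take $\omega=q\,\mathbb 1_S/((1-\delta)\bar\rho)$. Each cell has weight at most $2N/K$. A string of $G$ whose interval lies inside a cell has
$$\mathbb E\,\omega(w)=r(w)\big(1-Kq(w)/\bar\rho(w)\big)\ge r(w)(1-Ke^{-\kappa}).$$
All the bounds in App. B therefore still hold. A round succeeds with probability $(1-\delta)A/N$, which is at least $1/(4N)$ for all but an $\varepsilon$ fraction of keys. ∎

### D.2 The Lower Bound

**The family.** The tokens are $0$ and $1$, and all strings have length $T=3n$. For each $u\in\{0,1\}^n$, choose a path $h_u\in\{0,1\}^n$ and an integer $j_u\in\{1,\dots,n\}$. The next token is distributed as follows.

- At a prefix of length less than $n$, it is uniform.
- At $uy$, where $y$ is a proper prefix of $h_u$, it is the next bit of $h_u$.
- At $uh_u0^i$ with $0\le i<j_u$, it is $0$ with probability $\pi$ and $1$ otherwise.
- At all other prefixes, it is $0$.

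Then $q$ is uniform on the strings $w_u=uh_u0^n$, and $p(w_u)=2^{-n}\pi^{j_u}$. So $\ell\le n\log(1/\pi)$ and $s\ge n\log2$, as claimed.

We draw all $h_u$ and $j_u$ independently and uniformly, and take $n$ large.

**Step 1: truncating the algorithm.** Let $\nu$ be the output law. Imitation gives
$$\mathbb E\sum_w\nu(w)^2\le T^{-2}+2^{-n}\le2T^{-2},\qquad \mathbb E\,\nu(\{q=0\})\le T^{-2}.$$
Call a key–model pair **regular** if the assumed bounds on distortion and queries hold, $\sum_w\nu(w)^2\le16T^{-2}$, and $\nu(\{q=0\})\le8T^{-2}$. By Markov's inequality, a pair is regular with probability at least $1/2$.

Stop the algorithm, with output $\bot$, if it would exceed $100Q$ queries. Treat a run that never halts as giving $\bot$ too. Before the algorithm outputs a string, make it query that string's prefix of length $2n$. The new algorithm makes at most $Q'=\lfloor100Q\rfloor+1$ queries. Call its output law $\tilde\nu$. For a regular pair, $\tilde\nu\le\nu$ on strings and $\tilde\nu(\bot)\le0.01$.

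For a regular pair, put $b=-\log p(\operatorname{supp}\nu)$. The negative part of a log-likelihood ratio has mean at most $1/e$, so
$$\mathbb E_\nu\big|\log(\nu/p)-b\big|\le d+1.$$
Let $t=100(d+1)+1$, and define
$$\mathcal H=\big\{w_u:\ |\log(\tilde\nu(w_u)/p(w_u))-b|\le t\big\}.$$
Under $\nu$, the strings with $|\log(\nu/p)-b|>t-1$ have mass at most $0.01$. Those with $\tilde\nu<\nu/2$ have mass at most $0.02$, and those with $q=0$ have mass at most $0.01$. Hence
$$\tilde\nu(\mathcal H)\ge0.95.\tag{4}$$

**Step 2: reading $j_u$ is expensive.** A query **opens** $u$ if it begins with $uh_u$. Let $x_u$ be the probability that $u$ is opened, given the key and the model, and let $X=\sum_ux_u$. The added final query ensures that $\tilde\nu(w_u)\le x_u$.

Fix the key and the algorithm's coins. A query has four possible answers, so there are at most $4^{Q'}$ possible query sequences. For each sequence, there are at most $2^{Q'}$ ways to select $r$ of its queries. A fixed selection opens $r$ distinct values of $u$ with probability at most $2^{-rn}$. Thus
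$$\Pr(\text{at least $r$ values are opened})\le2^{3Q'-rn}.$$
Taking $r=1$ and using Eq. (4) gives $Q'\ge(n-2)/3$. Summing over $r$ then gives
$$\mathbb EX\le3Q'/n+2\le10Q'/n.\tag{5}$$

If $\mathbb EX\ge n$, we are done. Otherwise, call $u$ **light** if $x_u\le0.01$. At most $100X$ values of $u$ are not light. For a regular pair, their strings have $\tilde\nu$-mass at most $40\sqrt X/T$, by the Cauchy–Schwarz inequality. This has mean $o(1)$, so Eq. (4) yields
$$\mathbb E\Big[\mathbb 1\{\text{regular}\}\sum_{u\text{ light},\ w_u\in\mathcal H}\tilde\nu(w_u)\Big]\ge0.4.\tag{6}$$

**Step 3: the level $b$ is almost determined without $j_u$.** Let $p^u$ be the model with $j_u$ reset to 1, and let $\tilde\nu^u$ be the output law on it under the same key. Let $b_u$ be the least median of $\log(\tilde\nu^u/p^u)$ under $\tilde\nu^u$, with value $+\infty$ at $\bot$. Runs on the two models agree until $u$ is opened. Hence neither $x_u$ nor $b_u$ depends on $j_u$, and $\mathrm{TV}(\tilde\nu,\tilde\nu^u)\le x_u$.

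Suppose the pair is regular and $u$ is light. The strings with $\tilde\nu^u/\tilde\nu\notin[1/2,2]$ have $\tilde\nu$-mass at most $3x_u$. Remove them, and $w_u$, from $\mathcal H$. The remaining set has $\tilde\nu^u$-mass at least $0.95-5x_u\ge0.9$, and $p^u=p$ on it. Therefore $|b_u-b|\le t+1$.

**Step 4: averaging over $j_u$.** Set $t'=2t+1$ and $y_u=e^{b_u}2^{-n}\pi^{j_u}$. By Step 3, each term counted in Eq. (6) lies between $y_ue^{-t'}$ and $y_ue^{t'}$. It is also at most $x_u$, so it is at most
$$\min(x_u,\,y_ue^{t'})\ \mathbb 1\{y_ue^{-t'}\le x_u\}.$$

Fix everything except $j_u$. The $n$ values of $y_u$ form a geometric progression with ratio $\pi$. At most $1+2t'/\log(1/\pi)$ of them lie in $[x_ue^{-t'},x_ue^{t'}]$, and each of these contributes at most $x_u$. The smaller values contribute at most $x_u/(1-\pi)$ in total, and the larger ones contribute nothing. The average over $j_u$ is thus $O(x_u(1+d)/n)$.

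Summing over $u$ and using Eq. (6), we get $\mathbb EX=\Omega(n/(1+d))$. Together with Eq. (5) and $Q'\ge(n-2)/3$, this gives $Q=\Omega(n^2/(1+d))$. ∎

## E Proof of Imitation under Both Normalisations (Thm. 4)

Write $G=G(B,\kappa)$, $B'=B+\kappa/2$ and $J=\log(1/\eta)$. Every $w\in G$ satisfies
$$e^{\kappa/2}q(w)\le e^{B'}p(w)\le e^{-\kappa/2}.\tag{7}$$
We use the parameters
$$\varepsilon_1=\frac{\varepsilon}{4m},\qquad\Lambda=\varepsilon_1^{-1/\eta},\qquad\bar R=\frac\Lambda\eta,\qquad c=\frac{\varepsilon}{16m^2\bar R},$$
$$N=\frac1{c\eta},\qquad L=4N\Big(TJ+\frac{\bar R}{\varepsilon_1}\Big),\qquad n=\lceil TL^2\rceil .$$
For fixed $\eta$, these numbers and their inverses are polynomial in $Tm/\varepsilon$. We take $C$ large enough that $\kappa/2\ge\log N$. A **rollout** from $v$ is a string drawn from $q$ conditioned on the prefix $v$.

### E.1 A Rule for Committing

We need to stop an increasing sequence, without seeing its future, so that the stopped value has mean almost exactly 1.

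**Lemma 3.** *Let $0<x_0\le1$ and $x_t\le x_{t+1}\le x_t/\eta$. Set $M_{-1}=\varphi_{-1}=1$ and*
$$M_t=\max(1,x_t/\eta),\qquad\sigma_t=\frac{M_{t-1}-x_t}{M_t-x_t}\,\mathbb 1\{x_t<\Lambda\},\qquad\varphi_t=\prod_{i\le t}\sigma_i .$$
*Then $\sigma_t\in[0,1]$, and $\sigma_t=1$ if $x_t\le\eta$. If $\varphi_{t-1}>0$, then $x_t\le M_{t-1}\le\bar R$. Moreover, for every $t$,*
$$1-\varepsilon_1\le\sum_{i\le t}(\varphi_{i-1}-\varphi_i)x_i+\varphi_tM_t\le1.\tag{8}$$

*Proof.* We have $x_t\le M_{t-1}\le M_t$ and $x_t<M_t$, so $\sigma_t\in[0,1]$. If $x_t\le\eta$, then $M_{t-1}=M_t=1$, so $\sigma_t=1$. If $t\ge1$ and $\varphi_{t-1}>0$, then $x_{t-1}<\Lambda$, so $M_{t-1}\le\bar R$.

While $x_i<\Lambda$, we have $M_{i-1}=(1-\sigma_i)x_i+\sigma_iM_i$. The expression in Eq. (8) therefore stays equal to 1 during this period.

We claim that $\varphi_iM_i\le M_i^{-\eta}$ during the same period. If $M_i=M_{i-1}$, neither side changes. If $y=M_i/M_{i-1}>1$, then $x_i=\eta M_i$, and $\varphi_iM_i$ is obtained from $\varphi_{i-1}M_{i-1}$ by multiplying by
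$$\sigma_iy=\frac{1-\eta y}{1-\eta}\le1-\eta(y-1)\le y^{-\eta}.$$
The claim follows by induction.

At the first $i$ with $x_i\ge\Lambda$, the expression in Eq. (8) falls by $\varphi_{i-1}(M_{i-1}-x_i)$. This lies between $0$ and $M_{i-1}^{-\eta}\le\Lambda^{-\eta}=\varepsilon_1$. The expression is constant afterwards. ∎

### E.2 The Pruning Function

The key supplies the randomness for a first stage, and an independent random tape for each prefix. On prefixes that cannot be reached, we set $\mathcal D'=\mathcal D$.

**First stage.** Let $V$ consist of the minimal prefixes $v$ with $q(v)>0$ that are complete or have $q(v)\le c$. Each has $q(v)\ge c\eta=1/N$, so $|V|\le N$.

Draw one rollout from each $v\in V$, and **keep** $v$ if the rollout lies in $G$. Repeat the whole stage if nothing is kept. Above $V$, let $\mathcal D'$ retain the tokens that lead to kept prefixes.

Write $g(v)=q(G\mid v)$ for $v\in V$. An attempt succeeds with probability at least $\max_vg(v)\ge1-\delta\ge1/2$. Let $\zeta$ be the $q$-mass of the prefixes in $V$ that are not kept. It has mean $\delta$ in a single attempt, and equals 1 in a failed attempt. Hence
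$$\Pr(v\text{ is kept})\le2g(v),\qquad\mathbb E\zeta\le\delta.\tag{9}$$
Every kept prefix has $q'(v)\ge q(v)$. It also has $q(v)\le c$, since strings in $G$ have $q(w)\le e^{-\kappa}\le c$.

**Second stage.** The kept prefixes are declared **open**. Consider an open prefix $v=v_t$, reached along a path $v_0,\dots,v_t$ from a kept prefix $v_0$. The values $q'(v_0),\dots,q'(v_t)$ are already determined. For $w\in G$ extending $v$, put
$$x_i(w)=e^{B'}p(w)/q'(v_i),\qquad 0\le i\le t .$$
By Eq. (7), $x_0\le Ne^{-\kappa/2}\le1$. Successive ratios lie in $[1,1/\eta]$. So Lemma 3 defines $\sigma_i(w)$ and $\varphi_i(w)$. For $w\notin G$, set all $\varphi_i(w)=0$, including $\varphi_{-1}(w)$.

The tape of $v$ is used as follows.

1. Draw a completion $w$ with probability proportional to $q(w\mid v)\varphi_{t-1}(w)$. With probability $1-\sigma_t(w)$, **commit** to it: below $v$, keep only the path to $w$.
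2. If there is no commitment and $v$ is incomplete, discard $w$. For each $a\in\mathcal D(v)$, let $\hat g_a$ be the average of $\varphi_t$ over $n$ rollouts from $va$. Draw $U$ uniformly from $[0,1]$, and propose the set $\Gamma=\{a:\hat g_a>U\}$. Accept it with probability $q(\Gamma\mid v)$, and otherwise repeat with fresh rollouts and a fresh $U$. Set $\mathcal D'(v)=\Gamma$, and declare $va$ open for each $a\in\Gamma$.

A complete open string without a commitment is kept, and is called **unfinished**.

### E.3 The Law of One Sample

In E.3 and E.4, we condition on the first stage and on the kept prefix $v_0$ through which a sample $W\sim q'$ passes. Probabilities refer to both the remaining tapes and the sample.

For an open $v=v_t$, define
$$g(v)=\mathbb E_q[\varphi_{t-1}\mid v],\qquad f(v)=\mathbb E_q[\varphi_t\mid v],\qquad g(va)=\mathbb E_q[\varphi_t\mid va].$$
These definitions agree when $va$ is open, and with the earlier definition of $g(v_0)$. We have $f(v)\le g(v)$. If $v$ is incomplete, then $f(v)=\sum_aq(a\mid v)g(va)$.

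Step 1 makes no commitment with probability $f(v)/g(v)$. Let $P_v$ be the law of one proposal in step 2. Since $\hat g_a$ is unbiased, $P_v(a\in\Gamma)=g(va)$. A proposal is therefore accepted with probability $f(v)$. Given that step 2 is reached, the accepted set and the next token have joint law
$$\frac{P_v(\Gamma)\,q(\Gamma\mid v)}{f(v)}\cdot\frac{q(a\mid v)\mathbb 1\{a\in\Gamma\}}{q(\Gamma\mid v)}=\frac{q(a\mid v)\,g(va)}{f(v)}\,P_v(\Gamma\mid a\in\Gamma).\tag{10}$$

Multiply these probabilities along a string $w$, whose token after $v_i$ we call $a_i$. The factors $f$ and $g$ telescope. The probability of choosing $\Gamma_0,\dots,\Gamma_{t-1}$ and then committing to $w$ at $v_t$ is
$$\frac{q(w\mid v_0)}{g(v_0)}\ \big(\varphi_{t-1}(w)-\varphi_t(w)\big)\prod_{i<t}P_{v_i}(\Gamma_i\mid a_i\in\Gamma_i).$$
For an unfinished $w=v_t$, the middle factor is $\varphi_t(w)$ instead.

The following experiment therefore has the same law. First draw $W\sim q(\cdot\mid v_0,G)$. Then draw the sets $\Gamma_i\sim P_{v_i}(\cdot\mid a_i\in\Gamma_i)$ along $W$, until $\varphi_i(W)=0$ or the string ends. Finally, commit at time $i$ with probability $\varphi_{i-1}(W)-\varphi_i(W)$, and leave $W$ unfinished with the remaining probability. In particular,
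$$W\sim q(\cdot\mid v_0,G).\tag{11}$$

For each surviving string, define
$$R(w)=e^{B'}p(w)/q'(w).$$
This equals $x_t(w)$ at the time of commitment, or at the last step if $w$ is unfinished. Applying Lemma 3 in the experiment above gives
$$R\le\bar R,\qquad\mathbb E[R\mid W]\le1,\qquad\mathbb ER\ge1-\varepsilon_1-\bar R\,\Pr(\text{unfinished}).\tag{12}$$
After a commitment, Lemma 3 gives $R\ge\eta$. For an unfinished string, Eq. (7) gives $R\ge q(W)\ge\eta^T$.

### E.4 Unfinished Strings Are Rare

**Lemma 4.** *If $C$ is large enough, then $\Pr(\text{unfinished})\le2/(g(v_0)L)$.*

*Proof.* Call a time $i$ **active** if step 2 is run at $v_i$. There are at most $T$ active times. At each one, put
$$\xi_i=-\log q(\Gamma_i\mid v_i)\in[0,J],$$
and put $\xi_i=0$ at other times. If $W$ is unfinished, then $R(W)<\Lambda$ and $q'(W)\le Nq(W)\exp(\sum_i\xi_i)$. By Eq. (7), this forces
$$\sum_i\xi_i>\kappa/2-\log(\Lambda N).\tag{13}$$
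We show that the sum is usually much smaller.

*One step.* Fix an active $v=v_i$ and write $f=f(v)$. By Eq. (10), the next token has law $q(a\mid v)g(va)/f$. Let $\tau_i$ be the total variation distance from this law to $q(\cdot\mid v)$.

For fixed estimates, let $\gamma(U)=q(\{a:\hat g_a>U\}\mid v)$. This is either zero or at least $\eta$. Hence $-\gamma\log\gamma$ is at most $1-\gamma$, and also at most $J\gamma$. Using the first bound for $U\le f$ and the second for $U>f$,
$$\int_0^1-\gamma\log\gamma\;dU\le\sum_aq(a\mid v)\big[(f-\hat g_a)_++J(\hat g_a-f)_+\big].$$
Averaged over $a$ and the rollouts, $\hat g_a$ has mean $f$, so the two positive parts have equal means. Also $\operatorname{Var}\hat g_a\le g(va)/n$. Dividing by the acceptance probability $f$, we obtain
$$\mathbb E[\xi_i\mid\text{past}]\le\frac{1+J}{2f}\sum_aq(a\mid v)\,\mathbb E|\hat g_a-f|\le(1+J)\Big(\tau_i+\frac1{2\sqrt{nf}}\Big).\tag{14}$$

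*All steps.* If $v_i$ is open and no commitment is made there, let
$$Y_i=f(v_i)^{-1/2}\exp\Big(\tfrac12\sum_{k<i}\tau_k^2\Big).$$
Otherwise, let $Y_i=0$.

Given $\Gamma_i$ and the next token $a$, there is no commitment at $va$ with probability $f(va)/g(va)$. On this event $f(va)^{-1/2}$ is fixed, so its contribution to the mean is $f(va)^{1/2}/g(va)\le g(va)^{-1/2}$. Averaging over $a$ gives at most
$$f^{-1/2}\sum_aq(a\mid v)\sqrt{g(va)/f}\ \le\ f^{-1/2}\sqrt{1-\tau_i^2}\ \le\ f^{-1/2}e^{-\tau_i^2/2}.$$
The first inequality is the standard bound on the Hellinger affinity in terms of total variation. So $(Y_i)$ is a nonnegative supermartingale, and $\mathbb EY_0\le g(v_0)^{-1/2}\le1/g(v_0)$.

By the maximal inequality, $\sup_iY_i\le L$ except with probability $1/(g(v_0)L)$. On this event, $f(v_i)\ge L^{-2}$ at every active time. Since $f\le1$ and $\tau_i\le1$, we also have $\sum_i\tau_i^2\le2\log L+1$. Then Eq. (14) and the Cauchy–Schwarz inequality give
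$$\sum_i\mathbb E[\xi_i\mid\text{past}]\le(1+J)\Big(\sqrt{T(2\log L+1)}+\tfrac12\sqrt T\Big).$$
By Azuma's inequality, $\sum_i\xi_i$ exceeds the left side by more than $J\sqrt{2T\log L}$ with probability at most $1/L$.

Both $\log L$ and $\log(\Lambda N)$ are $O_\eta(\log(Tm/\varepsilon))$. For large $C$, Eq. (13) therefore fails outside these two exceptional events. ∎

We now average over the first stage and over $v_0$. By Eq. (9),
$$\mathbb E[1/g(v_0)]\le\sum_{v\in V:\,g(v)>0}\frac{\Pr(v\text{ is kept})}{g(v)}\le2N.\tag{15}$$
Lemma 4 and the choice of $L$ then give the unconditional bound
$$\Pr(\text{unfinished})\le\frac{1}{TJ+\bar R/\varepsilon_1}.\tag{16}$$

### E.5 Completing the Proof

**Imitation.** Condition on the first stage, and use the subtrees below $V$ as cells. Their tapes are independent. Let
$$r=\sum_{v\text{ kept}}q'(v)\,q(\cdot\mid v,G).$$
We have $r(w)\ge q(w)$ for every $w\in G$ below a kept prefix, so $\mathrm{TV}(r,q)\le\zeta+\delta$.

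For the local decoder, take $\omega=q'$. For the global decoder, take $\omega=q'R$, which equals $e^{B'}p$ on the surviving strings. By Eqs. (11) and (12), both choices satisfy $\mathbb E\omega\le r$, and the cell of $v$ has weight at most $\bar R\,q'(v)$.

A kept prefix with $q'(v)>2c$ has $q'(v)\le2(q'(v)-q(v))$. The differences $q'(v)-q(v)$ sum to $\zeta$ over kept prefixes, so these cells have total $r$-mass at most $2\zeta$. Lemma 1 thus applies to both decoders, with cell bound $2c\bar R$ and
$$\lambda=2\zeta+\varepsilon_1+\bar R\,\Pr(\text{unfinished}\mid\text{first stage}).$$
Averaging with Eqs. (9) and (16), the distance to $q^{\otimes m}$ is at most
$$m(2\delta+2\varepsilon_1)+4m^2c\bar R+2m\delta\le4m\delta+\varepsilon .$$

**Divergences.** Let $A=\sum_wq'(w)R(w)$, so that $p'=q'R/A$. By Eq. (12), $\mathbb E\log A\le\log\mathbb EA\le0$. By Eq. (16) and the lower bounds on $R$,
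$$\mathbb E[-\log R(W)]\le J+TJ\,\Pr(\text{unfinished})\le J+1 .$$
Since $\mathrm{KL}(q'\,\|\,p')=\log A-\mathbb E_{q'}\log R$, the first bound follows. For the second, Jensen's inequality gives
$$\mathrm{KL}(p'\,\|\,q')\le\log\bar R-\log A\le\log\bar R-\mathbb E_{q'}\log R .$$
The mean of the right side is at most $\eta^{-1}\log(4m/\varepsilon)+2J+1\le C\log(m/\varepsilon)$.

**Cost.** The first stage takes $O(N)$ expected passes. At an open prefix $v$, step 1 takes $1/g(v)$ expected rollouts by rejection sampling. Step 2 is run with probability at most $f(v)/g(v)$, and then takes $1/f(v)$ expected proposals. Each proposal uses at most $n/\eta$ rollouts, since $|\mathcal D(v)|\le1/\eta$. The expected cost at $v$ is thus at most $(1+n/\eta)/g(v)$.

By Eq. (10), given that $v_i$ is open,
$$\mathbb E\Big[\frac{\mathbb 1\{v_{i+1}\text{ is open}\}}{g(v_{i+1})}\Big]\le\frac{f(v_i)}{g(v_i)}\sum_a\frac{q(a\mid v_i)}{f(v_i)}=\frac1{g(v_i)}.$$
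With Eq. (15), the second stage takes at most $2N(T+1)(1+n/\eta)$ expected passes. The total is at most $(Tm/\varepsilon)^C$ for large $C$. ∎
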